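# Monodicity Is Needed Only for Universal Variables: the Reach and Cost of Equality-Free Temporal Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monodic temporal resolution applies to first-order temporal sentences in which every temporal subformula has at most one free variable. We determine how far this restriction can be relaxed according to the quantifiers that bind those variables. We work in negation normal form, over the natural numbers, without equality or function symbols.

A temporal subformula may have any number of free variables, provided that all of them are existentially bound. Such sentences can be translated into monodic normal form, so resolution remains refutationally complete. Admitting any other pattern of two or more quantifiers makes satisfiability $\Sigma^1_1$-hard.

The translation needs a tower of exponentials if it is to preserve the behaviour of propositions, and we find the exact height of this tower in terms of a parameter $d$, the link depth. For monadic and for two-variable sentences of the new fragment, satisfiability is $d$-EXPSPACE-complete at link depth $d$ and TOWER-complete in general. The monodic fragment is the case $d=1$.

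## 1 Introduction

First-order temporal logic (FOTL) has no complete proof system, even with two variables and unary predicates [13, 11]. The standard remedy, due to Hodkinson, Wolter and Zakharyaschev [11, 21], is to keep to *monodic* sentences, whose temporal subformulae have at most one free variable. Degtyarev, Fisher and Konev [3] translate these, with linear growth, into Divided Separated Normal Form (DSNF), for which they give a complete resolution calculus. They also go a step beyond monodicity, by admitting an arbitrary conjunct whose only temporal operator is 'next'. We ask how much further their method reaches, and at what cost.

Their translation starts from negation normal form, where each variable is either universal or existential. The definition of monodicity ignores this distinction, but it turns out to be decisive. We call a sentence *$\forall$-monodic* if the one-variable restriction is obeyed by those temporal subformulae that have a universal free variable. We show that, without equality and function symbols, $\forall$-monodic sentences can be translated into DSNF. They form the largest class defined by quantifier patterns that has a complete refutation procedure. The growth is no longer linear: we prove non-elementary lower bounds, with upper bounds of the same tower height.

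Other extensions of the monodic fragment add restricted equality [9], function symbols [12] or counting [1], but retain the one-variable restriction. The non-monodic fragments of [6, 15] constrain the nesting of quantifiers and operators so as to bound the domain. The fragment studied here contains the whole monodic fragment, and hence all of equality-free relational first-order logic. To our knowledge, neither its recursive enumerability nor the decidability of its monadic, two-variable and guarded parts was known.

Several ingredients are borrowed.

- Our completion of a model uses individual concepts (see [7]) and is close to the construction of models from runs in [11, 3].
- The elimination step is in the style of Feferman and Vaught [5]. It uses automaton operators [19] and the breakpoints of Miyano and Hayashi [14].
- The lower bounds use nested counters [18, 17]. The closest result is that of Bozzelli, Maubert and Pinchinat [2, Theorem 41], who prove hardness at every exponential level for existential *propositional* quantifiers nested under future and past operators. We need a version with future operators only, two variables and an exact count of quantifiers.

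Section 2 fixes notation. Section 3 defines the fragment and states the transformation theorem, which is proved in Section 4. Section 5 shows that its cost is unavoidable, and Section 6 derives the complexity of decidable classes. Section 7 excludes all other quantifier patterns. Expanding domains are treated in Section 8, and Section 9 concludes.

## 2 First-Order Temporal Logic

We use the language of [3], with predicates (including propositions) and rigid constants, but without equality or function symbols. A temporal structure $\mathfrak M$ is a sequence $\mathfrak M_0,\mathfrak M_1,\dots$ of first-order structures over one non-empty domain $D$. It is a model of a sentence if that sentence is true at moment $0$.

Formulae are in negation normal form. They are built from literals, **true** and **false** by $\wedge,\vee,\forall,\exists$, the operator $\bigcirc$ and the non-strict operators $\Box,\Diamond,\mathrm U,\mathrm W$. Other connectives, including exclusive or $\oplus$, are abbreviations. Unless stated otherwise, sentences are understood to be *rectified*: bound variables are renamed so that different quantifiers bind different variables.

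A formula is *temporal* if its main operator is temporal. A sentence is:

- *monadic* if its predicates have arity at most one;
- *two-variable* if each subformula has at most two free variables, so that two variable names suffice to write it;
- *guarded* if its quantifiers have the form $\forall\bar x(G\Rightarrow\psi)$ or $\exists\bar x(G\wedge\psi)$, where the atom $G$ contains all free variables of $\psi$.

A *problem in DSNF* stands for a sentence
$$\mathcal I\wedge\Box\mathcal U\wedge\Box\forall x\,\mathcal S\wedge\Box\forall x\,\mathcal E .$$
Here $\mathcal I$ and $\mathcal U$ are first-order sentences. The part $\mathcal S$ consists of step clauses $L(x)\Rightarrow\bigcirc L'(x)$ and $l\Rightarrow\bigcirc l'$, and $\mathcal E$ consists of eventualities $\Diamond L(x)$ and $\Diamond l$, for unary literals $L,L'$ and propositional literals $l,l'$.

We rely on three known results.

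**Fact 1** [3]. A problem in DSNF is unsatisfiable if, and only if, temporal resolution refutes its constant flooded form. As the side conditions of the rules are first-order validities, the unsatisfiable problems are recursively enumerable.

**Fact 2** [10, 11]. Satisfiability is in EXPSPACE for monadic monodic sentences and for two-variable monodic sentences. It is decidable for guarded monodic sentences.

**Fact 3** [19]. From a propositional temporal formula $K$ one can construct, in time $2^{O(|K|)}$, a Büchi automaton accepting exactly the models of $K$.

For a set $X$ of propositions, the *$X$-trace* of $\mathfrak M$ is the sequence of sets $\{p\in X\mid\mathfrak M_t\models p\}$. Two sentences are *$X$-equivalent* if their models give the same set of $X$-traces. This implies equisatisfiability. We put $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$.

## 3 Quantifier Patterns

**Definition 1 (Pattern).** The *pattern* of a temporal subformula of a sentence is the word over $\{\forall,\exists\}$ that lists the quantifiers binding its free variables, outermost first. A sentence is *$\forall$-monodic* if each of its patterns is either $\forall$ or a word in $\exists^*$.

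**Definition 2 (Link Depth).** Two distinct variables are *linked* if both are free in some temporal subformula. The connected components of this relation are called *clusters*. The *level* of a variable $z$ is the number of variables of its cluster quantified on the branch from the root to the quantifier of $z$, including $z$ itself. The *link depth* of a sentence is the greatest level of a variable, or $1$ if there are no variables.

Linked variables are always quantified on a common branch. Hence the sentences of link depth $1$ are exactly the monodic ones.

*Example 1.* The property $\Diamond\forall x\forall y(R(x,y)\Rightarrow\Box R(x,y))$ says that at some moment all current connections in a network are permanent. Its negation is
$$\Box\exists x\exists y\,(R(x,y)\wedge\Diamond\neg R(x,y)),$$
which is $\forall$-monodic and has link depth $2$. The witnesses cannot be replaced by constants, since they are chosen anew at each moment.

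Existential variables may also depend on universal ones, as in
$$\Box\exists y\,\Box\forall x\exists z\,\big(S(x,y,z)\wedge (R(y,z)\,\mathrm U\,Q(y,z))\big).$$
This sentence, too, is $\forall$-monodic and has link depth $2$.

**Theorem 1 (Transformation).** There is an algorithm that transforms any $\forall$-monodic sentence $\phi$ into an $X$-equivalent problem $\mathsf P_\phi$ in DSNF, where $X$ is the set of propositions of $\phi$. For fixed link depth $d$, the size of $\mathsf P_\phi$ is at most $\exp_{d-1}(O(|\phi|^2))$, and the running time is polynomial in this bound. If $\phi$ is monadic, or two-variable, then so is $\mathsf P_\phi$.

The proof occupies the next section. With Fact 1, the theorem gives the following.

**Corollary 1 (Completeness).** A $\forall$-monodic sentence $\phi$ is unsatisfiable if, and only if, temporal resolution refutes the constant flooded form of $\mathsf P_\phi$.

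In particular, resolution can establish every consequence of a monodic specification that has only universal quantifiers, however these are interleaved with temporal operators.

## 4 Transformation to DSNF

We first collect the temporal requirements on universal variables into one condition on unary predicates. We then enlarge a model by all sequences of elements that meet this condition. In the enlarged model, an existential witness can be assembled from a different element at each moment. This lets us remove existential variables from temporal subformulae, one level at a time.

### Automaton operators and renaming

An *automaton* $\mathcal A=(Q,Q_0,\to,F)$ is a finite directed graph with sets of initial and accepting states. Given a formula $\psi_q$ for each state $q$, we admit the temporal formula $\mathcal A(\psi_q)_{q\in Q}$. It is true at $t$ if there is a path $q_t\to q_{t+1}\to\cdots$ that starts in $Q_0$, visits $F$ infinitely often, and has $\psi_{q_u}$ true at $u$ for every $u\ge t$. States and edges count towards the size of the formula.

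These operators are monotone, and the usual ones are special cases. For $\alpha\,\mathrm U\,\beta$, take states $1,2,3$ with arguments $\alpha,\beta,\mathbf{true}$, edges $1\to1\to2\to3\to3$, $Q_0=\{1,2\}$ and $F=\{3\}$. Taking $F=\{1,3\}$ gives $\mathrm W$, and $\bigcirc,\Box,\Diamond$ are obtained just as easily. We therefore regard all temporal operators of the sentence being transformed as automaton operators.

**Definition 3 (Run Condition).** A *run condition* is a propositional formula $\rho$ that is a conjunction of formulae $\Box\sigma$ and $\Box\Diamond l$. Here $\sigma$ is a Boolean combination of letters and letters prefixed by $\bigcirc$, and $l$ is a literal. We write $\rho(x)$ for the result of reading each letter as a unary predicate applied to $x$.

For an automaton $\mathcal A$, let $K_{\mathcal A}$ be the following run condition, in letters $h,w$ and $a_q,s_q,o_q$ for $q\in Q$:

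$$
\begin{array}{ll}
(1)\ \ \Box\big(h\Rightarrow\bigvee_{q\in Q_0}s_q\big), &
(2)\ \ \Box\big(s_q\Rightarrow a_q\wedge\bigvee_{q\to r}\bigcirc s_r\big),\\[1mm]
(3)\ \ \Box\big(s_q\Rightarrow w\vee\bigvee_{q\to r}\bigcirc o_r\big), &
(4)\ \ \Box\big(o_q\Rightarrow s_q\wedge w\big),\\[1mm]
(5)\ \ \Box\big(o_q\Rightarrow\bigvee_{q\to r}\bigcirc o_r\big)\ \text{ for }q\notin F,\quad &
(6)\ \ \Box\Diamond\neg w .
\end{array}
$$

**Lemma 1.**
(a) $K_{\mathcal A}$ implies $\Box(h\Rightarrow\mathcal A(a_q)_{q\in Q})$.
(b) Every interpretation of the letters $a_q$ extends to a model of $K_{\mathcal A}$ in which $h$ is true exactly when $\mathcal A(a_q)_{q\in Q}$ is.

*Proof.* (a) Suppose $s_q$ holds at $t$. Use (2) to follow states marked by $s$ up to the first moment $u\ge t$ at which $w$ is false. By (3), continue to a state marked by $o$ at $u+1$. Then use (5) for as long as the state is not accepting. By (4) and (6) this must stop, at an accepting state and at a moment later than $t$. All states passed, including the last, are marked by $s$ and hence by $a$. Starting from (1) and repeating this construction gives the required path.

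(b) Make $s_q$ true at $t$ exactly when some path from $q$ at $t$ visits $F$ infinitely often and has all its arguments true. Define $h$ as $\bigvee_{q\in Q_0}s_q$. This gives (1) and (2).

Put $u_0=0$. Given $u_i$, choose such a path for each $q$ with $s_q$ true at $u_i$. Mark its states by $o$, from moment $u_i+1$ up to and including its first accepting state after $u_i$. Choose $u_{i+1}>u_i$ later than all these finitely many marks. Making $w$ false exactly at the moments $u_i$ gives (3)–(6). ∎

Let $\chi=\mathcal A(\psi_q)_{q\in Q}$ be a subformula whose only free variable is $x$. To *rename* $\chi$ is to replace it by $h(x)$ and add the conjuncts
$$\forall x\,K_{\mathcal A}(x)\qquad\text{and}\qquad\Box\forall x\,(a_q(x)\Rightarrow\psi_q)\quad(q\in Q),$$
all letters being fresh. For closed $\chi$ we use propositions and omit $\forall x$.

By Lemma 1(a) and monotonicity, a model of the new sentence is a model of the old one. Conversely, a model of the old sentence expands to a model of the new one: interpret $a_q$ as $\psi_q$ and apply Lemma 1(b) to each element. Thus renaming preserves traces over the old propositions.

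### Completions

Fix a run condition $\rho$. A *$\rho$-structure* is a model of $\forall x\,\rho(x)$. The *colour* of an element at a given moment is the set of letters of $\rho$ that are true of it then.

**Definition 4 (Thread; Completion).** Let $\mathfrak M$ be a $\rho$-structure with domain $D$. A *thread* is a function $f:\mathbb N\to D$ such that the colours of $f(0)$ at $0$, $f(1)$ at $1$, and so on, form a model of $\rho$. In particular, constant functions are threads.

The *completion* $\mathfrak M^*$ has the threads as its elements. Constants denote the corresponding constant functions, and
$$\mathfrak M^*_t\models P(f_1,\dots,f_k)\quad\text{iff}\quad\mathfrak M_t\models P(f_1(t),\dots,f_k(t)).$$

The completion is again a $\rho$-structure, and it has the same traces as $\mathfrak M$.

**Lemma 2.** Let all patterns of a sentence $\phi$ belong to $\exists^*$. If a $\rho$-structure $\mathfrak M$ is a model of $\phi$, then so is $\mathfrak M^*$.

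*Proof.* Consider assignments $\mathfrak a$ in $\mathfrak M^*$ that give a constant function to every existential variable, and put $\mathfrak a_t(v)=\mathfrak a(v)(t)$. We show by induction on subformulae $\psi$ that, for all such $\mathfrak a$ and all $t$,
$$\mathfrak M_t\models^{\mathfrak a_t}\psi\quad\text{implies}\quad\mathfrak M^*_t\models^{\mathfrak a}\psi .$$
Literals, conjunctions and disjunctions are immediate. For $\exists z$, take the constant function whose value is the witness in $\mathfrak M$. For $\forall x$ and a thread $f$, apply the premise to $f(t)$.

If $\psi$ is temporal, its free variables are existential, so $\mathfrak a_u$ and $\mathfrak a_t$ agree on them for every $u$. By the induction hypothesis, a path witnessing $\psi$ in $\mathfrak M$ then witnesses it in $\mathfrak M^*$. ∎

*Example 2.* Let $\rho$ be empty, and let $R$ always be the identity on a two-element domain. The sentence $\forall x\forall y(R(x,y)\Rightarrow\Box R(x,y))$ is true in this structure. It fails in the completion, where two threads can agree now and differ later. So Lemma 2 does not extend to the pattern $\forall\forall$.

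**Lemma 3.** The following hold in every completion.

(a) If $z$ is free in no temporal subformula of $\psi$, then the truth of $\psi$ at $u$ depends on the value $f$ of $z$ only through $f(u)$.

(b) Let $g_t,g_{t+1},\dots$ be threads such that the colours of $g_u$ at $u$, for $u\ge t$, form a model of $\rho$. Then some thread $f$ has $f(u)=g_u(u)$ for all $u\ge t$.

*Proof.* Part (a) follows by induction on $\psi$, since its temporal subformulae do not depend on $z$.

For (b), put $f(u)=g_t(u)$ for $u\le t$ and $f(u)=g_u(u)$ for $u\ge t$. A conjunct $\Box\sigma$ of $\rho$ relates consecutive moments only. It is respected before $t$ because $g_t$ is a thread, and from $t$ on by assumption. The conjuncts $\Box\Diamond l$ depend only on the moments from $t$ on. ∎

### Eliminating a variable

If $\rho$ is empty, then $\exists z\,\Box R(y,z)$ and $\Box\exists z\,R(y,z)$ are equivalent in every completion. In general, the successive witnesses must have compatible colours, and we use an automaton to keep track of them.

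Consider a formula $\exists z\,\theta$, not necessarily rectified. Let $T$ be the set of temporal subformulae of $\theta$ in which $z$ is free, with identical formulae counted once. Assume that

> $(\ast)$ neither $z$ nor any other free variable of a member of $T$ is quantified in $\theta$.

Write each $\chi\in T$ as $\mathcal A^\chi(\psi^\chi_q)_q$. Take a copy of $K_{\mathcal A^\chi}$ in fresh letters $h^\chi,a^\chi_q,\dots$, and put
$$K=\rho\wedge\bigwedge_{\chi\in T}K_{\mathcal A^\chi}.$$
Apply Fact 3 and store the letter being read in the state. This gives an automaton $\mathcal B$ of size $2^{O(|K|)}$ whose states $p$ are labelled by sets $v_p$ of letters. The label sequences of its accepting paths from initial states are exactly the models of $K$. Let $\mathcal B_p$ be $\mathcal B$ with $p$ as its only initial state.

For a subformula $\psi$ of $\theta$, obtain $\psi[p]$ by replacing each outermost occurrence of a member $\chi$ of $T$ by **true** if $h^\chi\in v_p$, and by **false** otherwise. These occurrences lie under no temporal operator of $\psi$, because an enclosing temporal subformula would itself be in $T$. By $(\ast)$, no quantifier of $\psi$ binds their free variables. Consequently, at any moment and under any assignment:

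> $(\dagger)$ If every replaced $\chi$ with $h^\chi\in v_p$ is true, then $\psi[p]$ implies $\psi$. If, in addition, every other replaced $\chi$ is false, then $\psi[p]$ and $\psi$ have the same truth value.

Let $C_p(z)$ be the conjunction of literals saying that the colour of $z$ is the restriction of $v_p$ to the letters of $\rho$. Define
$$\Lambda_p=C_p(z)\wedge\bigwedge\{\psi^\chi_q[p]\mid\chi\in T,\ a^\chi_q\in v_p\},$$
$$E(\exists z\,\theta)=\bigvee_{p\text{ initial in }\mathcal B}\Big(\exists z\,(\Lambda_p\wedge\theta[p])\ \wedge\ \mathcal B_p(\exists z\,\Lambda_r)_r\Big).$$
The variable $z$ is free in no temporal subformula of $E(\exists z\,\theta)$. The size of this formula is at most $2^{O(|K|)}|\theta|$.

**Lemma 4 (Elimination).** Under $(\ast)$, the formulae $\exists z\,\theta$ and $E(\exists z\,\theta)$ are equivalent in every completion, at every moment and under every assignment.

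*Proof.* Fix a moment $t$ and the values of the variables other than $z$.

($\Rightarrow$) Let $\theta$ hold at $t$ with $z=f$. For $u\ge t$, interpret the letters of $\rho$ by the colour of $f$ at $u$, and $a^\chi_q$ by the truth value of $\psi^\chi_q$ at $u$. A suffix of a model of $\rho$ is a model of $\rho$. So, by Lemma 1(b), this interpretation extends to a model of $K$, starting at $t$, in which $h^\chi$ always has the truth value of $\chi$.

Let $p_t,p_{t+1},\dots$ be an accepting path of $\mathcal B$, from an initial state, with these labels. By $(\dagger)$, the thread $f$ satisfies $\Lambda_{p_u}$ at every $u\ge t$, and $\theta[p_t]$ at $t$. Hence the disjunct for $p_t$ is true.

($\Leftarrow$) Let the disjunct for $p$ be true. There are then an accepting path $p=p_t,p_{t+1},\dots$ and threads $g_u$ satisfying $\Lambda_{p_u}$ at $u$. We can choose $g_t$ to satisfy $\theta[p]$ as well.

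The labels of the path form a model of $K$, and so of $\rho$. Lemma 3(b) gives a thread $f$ with $f(u)=g_u(u)$ for $u\ge t$. By Lemma 3(a), $f$ satisfies $\Lambda_{p_u}$ at each $u\ge t$, and $\theta[p]$ at $t$.

Put $z=f$. We claim that, for $\chi\in T$ and $u\ge t$, if $h^\chi\in v_{p_u}$ then $\chi$ is true at $u$. Suppose that this holds for the members of $T$ that are proper subformulae of $\chi$. Whenever $a^\chi_q\in v_{p_u}$, the conjunct $\psi^\chi_q[p_u]$ of $\Lambda_{p_u}$ is true at $u$. By $(\dagger)$, so is $\psi^\chi_q$. Lemma 1(a) now gives the claim for $\chi$.

One more use of $(\dagger)$ shows that $\theta$ is true at $t$. ∎

A whole level of variables can be eliminated at the price of a single exponential.

**Lemma 5.** Let $\phi$ have link depth $d\ge2$ and all its patterns in $\exists^*$, and let $n=|\phi|+|\rho|$. In time $2^{O(n^2)}$ one can construct a sentence $\phi^\circ$ that has link depth at most $d-1$, has all its patterns in $\exists^*$, and is equivalent to $\phi$ in every completion.

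*Proof.* Let $Z$ be the set of variables of level $d$. As $d\ge2$, each $z\in Z$ is linked to some variable, and so is existential. As $d$ is the greatest level, all variables linked to $z$ are quantified above $z$ and lie outside $Z$.

Define $\psi^\circ$ recursively for the subformulae $\psi$ of $\phi$. Put $(\exists z\,\theta)^\circ=E(\exists z\,\theta^\circ)$ for $z\in Z$, and let $^\circ$ commute with all other constructs. Bound variables are not renamed until the end. We maintain three properties.

1. $\psi^\circ$ has no new free variables. The quantifiers on any branch of $\psi^\circ$ form a subsequence of those on a branch of $\psi$.
2. Each temporal subformula of $\psi^\circ$ is either $\chi^\circ$, for a temporal subformula $\chi$ of $\psi$, or a formula $\mathcal B_p(\dots)$ introduced for some $z\in Z$. In the latter case all its free variables are linked to $z$ in $\phi$, and so lie outside $Z$.
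3. No member of $Z$ that is quantified in $\psi$ is free in a temporal subformula of $\psi^\circ$.

Only the case $\psi=\exists z\,\theta$ with $z\in Z$ needs checking. By property 2, the set $T$ for $\exists z\,\theta^\circ$ consists of formulae $\chi^\circ$ with $z$ free in $\chi$. Their other free variables are linked to $z$, hence quantified above it, so $(\ast)$ holds. Moreover, $|K|=O(n)$, however many copies of these formulae occur in $\theta^\circ$.

A temporal subformula of $\theta^\circ$ outside $T$ contains no member of $T$, so the substitutions $[p]$ leave it unchanged. The only new temporal subformulae are those of the form $\mathcal B_p(\exists z\,\Lambda_r)_r$, whose free variables are linked to $z$. Properties 1–3 now follow from the definition of $E$.

Lemma 4 gives the equivalence. At most $n$ applications of $E$ are nested, and each multiplies the size by $2^{O(n)}$. This gives the bound $2^{O(n^2)}$. By property 2, all patterns remain in $\exists^*$.

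Finally, rectify $\phi^\circ$. By properties 2 and 3, the members of any cluster with more than one element are copies of variables from a single cluster of $\phi$, all of level less than $d$. By property 1, a branch contains at most $d-1$ of them. ∎

*Proof (of Theorem 1).* There are three stages.

First, rename all temporal subformulae with pattern $\forall$, innermost first. With linear growth we obtain a sentence $\phi_0\wedge\forall x\,\rho(x)$, where $\rho$ is the conjunction of the run conditions introduced and all patterns of $\phi_0$ are in $\exists^*$. A renamed formula has no existential free variable, so no variable bound inside it is linked to one bound outside. Hence the link depth does not increase.

Second, apply Lemma 5 until the link depth is $1$. This gives sentences $\phi_1,\dots,\phi_k$ with $k\le d-1$. Suppose that $\mathfrak M$ is a model of one of
$$\phi_i\wedge\forall x\,\rho(x)\qquad\text{and}\qquad\phi_{i+1}\wedge\forall x\,\rho(x).$$
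By Lemmas 2 and 5, $\mathfrak M^*$ is a model of both. As $\mathfrak M$ and $\mathfrak M^*$ have the same traces, the two sentences are $X$-equivalent. The size of $\phi_k$ is at most $\exp_{d-1}(O(|\phi|^2))$.

Third, rename all temporal subformulae of the monodic sentence $\phi_k$, innermost first. The result is a conjunction of first-order sentences, first-order sentences under $\Box$, and instances of (1)–(6). In the latter, replace each $\bigcirc s$, where $s$ is a letter, by a fresh letter $s'$, and add the step clause $s'\Rightarrow\bigcirc s$. This preserves $X$-traces, because $\bigcirc s$ occurs only positively. We have reached DSNF with linear further growth.

All new predicates have arity at most one. The formulae $\Lambda_p$ and $\theta[p]$ have no free variables beyond those of the original scope of $\exists z$. So monadic sentences stay monadic, and two-variable sentences stay two-variable. ∎

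*Note 1.* If $\phi$ is guarded, then $\mathsf P_\phi$ can be written as an equisatisfiable guarded monodic sentence. The original universal quantifiers keep their guards, since no scope acquires a free variable. Each new universal conjunct is an implication with a unary atom as its premise, once $\Diamond\neg w(x)$ is written as $w(x)\Rightarrow\Diamond\neg w(x)$. Any existential quantifier can be guarded by a fresh predicate, which may be interpreted as the full relation.

## 5 A Lower Bound for the Transformation

We now show that all $d-1$ exponentials in Theorem 1 are needed. The bound is unconditional, and it allows arbitrary first-order parts and arbitrary new symbols in the target problem.

**Theorem 2 (Lower Bound).** For all $d,n\ge1$ there is a monadic two-variable sentence $\mathit{Clock}_{d,n}$, without universal quantifiers, that has link depth $d$, size $2^{O(d)}n^2$, and the following property. If $X$ is its set of propositions, then every $X$-equivalent problem in DSNF has at least $\exp_{d-1}(n)-2$ non-logical symbols.

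The sentence describes a very slow clock, which a small problem in DSNF cannot imitate.

Put $N_k=\exp_k(n)$, $L_1=1$ and $L_{k+1}=L_kN_k$. The $j$-th *$k$-cell*, for $j\ge0$, is the interval $[jL_k,(j+1)L_k)$. Thus a $(k+1)$-cell consists of $N_k$ consecutive $k$-cells. We use propositions $p_1,\dots,p_n$, $b_1,\dots,b_d$, $c_1,\dots,c_{d+2}$ and a single unary predicate $M$.

**Definition 5 (Address; Correctness).** The *address* of a $1$-cell is the number whose binary digits are the values of $p_1,\dots,p_n$ there. For $1\le k\le d$, the digits of the address of a $(k+1)$-cell are the values of $b_k$ at the starts of its $k$-cells. The most significant digit comes first.

We say that $c_k$ is *in place* if it holds exactly at the starts of $k$-cells. A structure is *correct for $k$* if $c_k$ is in place and, for every $j$, the $j$-th $k$-cell has address $j\bmod N_k$.

At moment $t$, an element $x$ *points to* $u$ if $u$ is the least moment $\ge t$ at which $M(x)$ holds. A *pointer structure* has domain $\mathbb N$ and makes $M(a)$ true exactly at moment $a$. Define

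$$
\begin{aligned}
\mathit{At}(x,\alpha)&=\neg M(x)\ \mathrm U\ (M(x)\wedge\alpha),\\
\mathit{Copy}(x,\alpha,\beta)&=(\alpha\wedge \mathit{At}(x,\beta))\vee(\neg\alpha\wedge \mathit{At}(x,\neg\beta)),\\
\mathit{All}_k(\alpha)&=\alpha\ \mathrm U\ (\alpha\wedge\bigcirc c_k),\\
\mathit{Here}_k(y)&=(\neg M(y)\wedge\bigcirc\neg c_{k+1})\ \mathrm U\ (M(y)\wedge c_k),\\
\mathit{In}_k(x,y)&=(\neg M(x)\wedge\neg M(y))\ \mathrm U\ (M(x)\wedge \mathit{Here}_k(y)),\\
\mathit{Next}_k(y)&=(\neg M(y)\wedge\bigcirc\neg c_{k+1})\ \mathrm U\ \big(\neg M(y)\wedge\bigcirc(c_{k+1}\wedge \mathit{Here}_k(y))\big).
\end{aligned}
$$

When the markers they mention are in place, these formulae have the following meanings.

- $\mathit{Copy}(x,\alpha,\beta)$: $x$ points to a moment at which $\beta$ has the present truth value of $\alpha$.
- $\mathit{All}_k(\alpha)$: $\alpha$ holds from now to the end of the current $k$-cell.
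- $\mathit{Here}_k(y)$ and $\mathit{Next}_k(y)$: $y$ points to the start of a $k$-cell within the current, respectively the next, $(k+1)$-cell.
- $\mathit{In}_k(x,y)$, when $x$ points to the start of a $(k+1)$-cell: $y$ points to the start of a $k$-cell within that cell.

Addresses are compared by

$$
\begin{aligned}
\mathit{Eq}_1(x)&=\textstyle\bigwedge_{i=1}^n \mathit{Copy}(x,p_i,p_i),\\
\mathit{Eq}_{k+1}(x)&=\mathit{All}_{k+1}\Big(c_k\Rightarrow\exists y\,\big(\mathit{In}_k(x,y)\wedge \mathit{Eq}_k(y)\wedge \mathit{Copy}(y,b_k,b_k)\big)\Big).
\end{aligned}
$$

Note that $\mathit{Eq}_k$ is a two-variable formula with $k-1$ nested quantifiers, all existential.

**Lemma 6.** Let $k\le d$. Suppose that a structure is correct for $1,\dots,k-1$ and has $c_k$ in place. Let $t<u$ be starts of $k$-cells, and let $x$ point to $u$ at $t$. If $\mathit{Eq}_k(x)$ holds at $t$, then the two cells have the same address. In a pointer structure the converse also holds.

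*Proof.* By induction on $k$, the case $k=1$ being clear. Consider $(k+1)$-cells starting at $t$ and $u$. The element $x$ points to $u$ throughout the first of them. For each $k$-cell of the first, $\mathit{Eq}_{k+1}(x)$ provides a $y$ pointing to a $k$-cell of the second with the same digit $b_k$. By the induction hypothesis, these two $k$-cells have the same address. By correctness for $k$, they therefore occupy the same position in their $(k+1)$-cells. So all digits agree.

For the converse, choose as $y$ the starting moment of the $k$-cell in the corresponding position. ∎

To make the cells count, put

$$
\begin{aligned}
\mathit{Zero}_1&=\textstyle\bigwedge_i\neg p_i,\qquad \mathit{Zero}_{k+1}=\mathit{All}_{k+1}(c_k\Rightarrow\neg b_k),\\
\mathit{Flip}_k&=\big(\bigcirc(c_k\Rightarrow b_k)\big)\ \mathrm U\ \big(\bigcirc c_{k+1}\big),\\
\mathit{Up}_k(\beta(y))&=\Box\Big(c_k\Rightarrow\exists y\,\big(\mathit{Next}_k(y)\wedge \mathit{Eq}_k(y)\wedge\beta(y)\big)\Big).
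\end{aligned}
$$

At the start of a $k$-cell, $\mathit{Flip}_k$ says that all later digits of the current $(k+1)$-cell are $1$. Let $\mathit{Clock}_{d,n}$ be the conjunction of

$$
\begin{aligned}
(7)\quad&\Box c_1\wedge\textstyle\bigwedge_i\Box\big(\bigcirc p_i\equiv(p_i\oplus\bigwedge_{j>i}p_j)\big),\\
(8)\quad&\mathit{Zero}_k\wedge\Box\big(c_{k+1}\equiv(c_k\wedge \mathit{Zero}_k)\big)&&(1\le k\le d+1),\\
(9)\quad&\mathit{Up}_k\big(\mathit{Copy}(y,\,b_k\oplus \mathit{Flip}_k,\,b_k)\big)&&(1\le k\le d).
\end{aligned}
$$

Only quantifier-free formulae are negated, so there are no universal quantifiers. The greatest nesting of quantifiers is $d$, and successive nested variables are linked by the formulae $\mathit{In}_k$. So the link depth is $d$. The size is $2^{O(d)}n^2$.

**Lemma 7.** Every model of $\mathit{Clock}_{d,n}$ is correct for $1,\dots,d+1$ and has $c_{d+2}$ in place. Conversely, every pointer structure with these properties is a model.

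*Proof.* Correctness for $1$ follows from (7) and $\mathit{Zero}_1$. Assume correctness for $1,\dots,k$. At the start of a $k$-cell, $\mathit{Zero}_k$ says that its address is $0$. Hence (8) puts $c_{k+1}$ in place.

Now let $k\le d$. The conjunct $\mathit{Zero}_{k+1}$ gives address $0$ to the first $(k+1)$-cell. By Lemma 6, the witness $y$ in $\mathit{Up}_k$ points to the $k$-cell in the same position of the next $(k+1)$-cell. So (9) says that a digit changes exactly when all less significant digits are $1$. This is incrementation modulo $N_{k+1}$, and correctness for $k+1$ follows.

For the converse, (7) and (8) are clear. At the start $t$ of a $k$-cell, $y=t+L_{k+1}$ witnesses (9), again by Lemma 6. ∎

*Proof (of Theorem 2).* Let $\mathsf P$ be an $X$-equivalent problem in DSNF with $m$ non-logical symbols, and put $L=L_{d+2}\ge N_{d+1}$. By Lemma 7, $\mathsf P$ has a model $\mathfrak M$, and in all its models $c_{d+2}$ holds exactly at the multiples of $L$.

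We use the colour schemes of [3], taking colours with respect to all unary predicates of $\mathsf P$. The *colour scheme* at a moment consists of the set of realised colours, the values of the propositions, and the colours of the constants. There are at most $2^{2^m+m+m^2}$ schemes.

Suppose that moments $i<j$ in $[1,L]$ have the same scheme. Form a structure $\mathfrak N$ whose elements are the pairs $(a,b)$ such that the colour of $a$ at $i$ equals the colour of $b$ at $j$. A constant with value $a$ in $\mathfrak M$ denotes $(a,a)$. At $t<i$, evaluate predicates on first components in $\mathfrak M_t$. At $t\ge i$, evaluate them on second components in $\mathfrak M_{t+j-i}$.

Both projections are onto and there is no equality, so the initial and universal parts of $\mathsf P$ hold in $\mathfrak N$. The step clauses hold between $i-1$ and $i$ by the choice of pairs and the agreement of propositions. Elsewhere they are inherited from $\mathfrak M$. The eventualities depend only on a suffix of $\mathfrak M$.

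So $\mathfrak N$ is a model of $\mathsf P$. But it makes $c_{d+2}$ true at $L-(j-i)$, strictly between $0$ and $L$, a contradiction.

There are therefore at least $L$ schemes. Hence
$$2^{m+2}\ \ge\ 2^m+m+m^2\ \ge\ \log_2L\ \ge\ N_d,$$
and $m\ge N_{d-1}-2$. ∎

## 6 Decidability and Complexity

We write $d$-EXPSPACE for space $\exp_d(n^{O(1)})$. TOWER is the class of problems decidable in time bounded by a tower of exponentials of elementary height. Completeness for TOWER refers to elementary reductions [16].

**Theorem 3 (Complexity).** Consider either the monadic or the two-variable $\forall$-monodic sentences.

1. For each $d\ge1$, satisfiability at link depth at most $d$ is $d$-EXPSPACE-complete.
2. Without a bound on link depth, satisfiability is TOWER-complete.

The lower bounds already hold for two-variable sentences without universal quantifiers whose only non-logical symbols are propositions and one unary predicate.

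*Proof.* The upper bound in 1 follows from Theorem 1 and Fact 2. For 2, observe that Lemma 5 is applied fewer than $|\phi|$ times, and that the constant in its bound does not depend on $d$.

For the lower bounds, consider a finite set of square tiles with coloured edges. The *strip problem* asks whether they tile $\{0,\dots,N_d-1\}\times\mathbb N$ with adjacent edges matching and all boundary edges white. In the standard simulation of Turing machines by tilings [4], rows represent configurations, so this expresses that a deterministic machine runs for ever within the width of the strip. With $n$ in unary, the problem is therefore $d$-EXPSPACE-hard for fixed $d$. It is TOWER-hard when $d$ is part of the input.

Take a proposition $\tau$ for each tile. Write $\tau\,\mathrm H\,\sigma$ if $\sigma$ fits to the right of $\tau$, and $\tau\,\mathrm V\,\sigma$ if it fits above. Let $\mathit{Left}$ and $\mathit{Bottom}$ be the disjunctions of the tiles whose left, respectively bottom, edge is white. Conjoin to $\mathit{Clock}_{d,n}$ the statement that exactly one tile holds at each moment, together with

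$$
\begin{gathered}
\mathit{All}_{d+1}(c_d\Rightarrow \mathit{Bottom}),\qquad\Box(c_{d+1}\Rightarrow \mathit{Left}),\\
\textstyle\bigwedge_\tau\Box\Big(c_d\wedge\tau\Rightarrow\bigcirc\big(\neg c_d\ \mathrm U\ (c_d\wedge\bigvee_{\tau\mathrm H\sigma}\sigma)\big)\Big),\\
\textstyle \mathit{Up}_d\Big(\bigvee_{\tau\mathrm V\sigma}(\tau\wedge \mathit{At}(y,\sigma))\Big).
\end{gathered}
$$

The link depth is still $d$. The size is $2^{O(d)}$ times a polynomial in $n$ and the number of tiles.

In a model, read each $(d+1)$-cell as a row, whose tiles are found at the starts of its $d$-cells. The first line gives the bottom and left boundaries. The second gives horizontal matching. It also gives the right boundary, because the last tile of a row must match the white left edge of the next row. The third gives vertical matching, by Lemmas 6 and 7.

Conversely, writing a tiling into the pointer structure of Lemma 7 gives a model. ∎

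**Corollary 2 (Guarded Sentences).** Satisfiability of guarded $\forall$-monodic sentences is decidable and TOWER-hard.

*Proof.* Decidability follows from Note 1 and Fact 2. For hardness, give each quantifier in the sentences above a fresh guard. ∎

## 7 Other Quantifier Patterns

For a set $\Omega$ of words of length at least two over $\{\forall,\exists\}$, let $\mathrm{FOTL}[\Omega]$ consist of the sentences whose patterns of length at least two all belong to $\Omega$. Thus $\mathrm{FOTL}[\emptyset]$ is the monodic fragment.

The hardness proof below is a variant of the recurring tiling argument of [11]. Its point is that one universal variable is enough, whichever side of the other variable it is quantified on.

**Theorem 4 (Dichotomy).** If $\Omega\subseteq\exists^*$, the unsatisfiable sentences of $\mathrm{FOTL}[\Omega]$ are refuted by temporal resolution after the transformation of Theorem 1. Otherwise, satisfiability in $\mathrm{FOTL}[\Omega]$ is $\Sigma^1_1$-hard, even for monadic sentences in which just one temporal subformula has more than one free variable. In that case there is no sound and complete effective refutation procedure.

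*Proof.* The first claim is Corollary 1. For the second, we use Harel's $\Sigma^1_1$-complete problem [8]: does a given tile set tile $\mathbb N\times\mathbb N$ with a given tile $\tau_0$ occurring infinitely often in the first column?

Take unary predicates $P_\tau$, $P'_\tau$, $\mathit{New}$ and $\mathit{Old}$. Let $\beta$ be the conjunction of the monodic sentences

$$
\begin{gathered}
\textstyle\Box\forall x\bigwedge_{\tau\ne\sigma}\big(\neg(P_\tau(x)\wedge P_\sigma(x))\wedge\neg(P'_\tau(x)\wedge P'_\sigma(x))\big),\\
\textstyle\Box\forall x\bigwedge_\tau\Big(P_\tau(x)\Rightarrow\bigcirc\big(P'_\tau(x)\wedge\bigvee_{\tau\mathrm V\sigma}P_\sigma(x)\big)\Big),\\
\textstyle\Box\forall x\Big(\mathit{New}(x)\Rightarrow\big(\bigvee_\tau P_\tau(x)\big)\wedge\bigcirc \mathit{Old}(x)\Big),\\
\Box\exists x\,\mathit{New}(x),\qquad\forall x\,\big(\mathit{New}(x)\Rightarrow\Box\Diamond P_{\tau_0}(x)\big).
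\end{gathered}
$$

Put $\mathit{Fit}(x,y)=\bigvee_{\tau\mathrm H\sigma}(P'_\tau(x)\wedge P_\sigma(y))$, and

$$
\begin{aligned}
\gamma_{\forall\forall}&=\Box\forall x\forall y\,\big(\mathit{New}(y)\wedge \mathit{Old}(x)\Rightarrow\Box \mathit{Fit}(x,y)\big),\\
\gamma_{\exists\forall}&=\Box\exists y\forall x\,\big(\mathit{New}(y)\wedge(\mathit{Old}(x)\Rightarrow\Box \mathit{Fit}(x,y))\big),\\
\gamma_{\forall\exists}&=\Box\forall x\exists y\,\big(\mathit{New}(y)\wedge(\mathit{Old}(x)\Rightarrow\Box \mathit{Fit}(x,y))\big).
\end{aligned}
$$

The only temporal subformula with two free variables is $\Box \mathit{Fit}(x,y)$, and the subscript gives its pattern. In the presence of $\beta$, each of the three sentences implies the next. So it suffices to turn a tiling into a model of $\beta\wedge\gamma_{\forall\forall}$, and a model of $\beta\wedge\gamma_{\forall\exists}$ into a tiling.

Given a recurring tiling, take the domain $\mathbb N$. If column $i$ has tile $\tau$ in row $j$, make $P_\tau(i)$ true at $i+j$ and $P'_\tau(i)$ true at $i+j+1$. Make $\mathit{New}(i)$ true at $i$ and $\mathit{Old}(i)$ true at $i+1$. All other atoms are false. Then $\beta$ holds. So does $\gamma_{\forall\forall}$, because $\mathit{Fit}(i,i+1)$ at moment $i+j+1$ says that the tiles at $(i,j)$ and $(i+1,j)$ match.

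Conversely, take a model of $\beta\wedge\gamma_{\forall\exists}$, and an element $a_0$ that is $\mathit{New}$ at $0$. If $a_i$ is $\mathit{New}$ at $i$, it is $\mathit{Old}$ at $i+1$. So there is an element $a_{i+1}$ such that $\mathit{New}(a_{i+1})$ and $\Box \mathit{Fit}(a_i,a_{i+1})$ hold at $i+1$.

Place at $(i,j)$ the unique tile $\tau$ with $P_\tau(a_i)$ true at $i+j$. Vertical matching and the recurrence of $\tau_0$ follow from $\beta$. Horizontal matching follows from $\mathit{Fit}(a_i,a_{i+1})$ at $i+j+1$.

Finally, any longer word outside $\exists^*$ has $\forall\forall$, $\exists\forall$ or $\forall\exists$ as a subword. Insert the missing quantifiers, on new variables $v$, into the prefix of the corresponding sentence. Conjoin the tautologies $\mathit{New}(v)\vee\neg \mathit{New}(v)$ to $\mathit{Fit}$. This produces the required pattern without changing the meaning. ∎

*Note 2.* The dichotomy concerns classes defined by patterns alone. It does not exclude extensions that restrict the operators or their positions, such as the next-time extension of [3, Section 6].

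## 8 Expanding Domains

Under expanding domain semantics, $\mathfrak M_t$ has its own domain $D_t$, with $D_t\subseteq D_{t+1}$, and quantifiers at $t$ range over $D_t$.

**Theorem 5 (Expanding Domains).** Theorem 3, Corollary 2 and Theorem 4 also hold over expanding domains, with the transformation preceded by a relativisation of quantifiers.

*Proof.* For the positive results we use the standard reduction to constant domains [20]. Relativise all quantifiers to a fresh unary predicate $\mathit{Ex}$. Add $\exists x\,\mathit{Ex}(x)$, the sentence $\Box\forall x(\mathit{Ex}(x)\Rightarrow\bigcirc \mathit{Ex}(x))$, and $\mathit{Ex}(c)$ for each constant $c$. This preserves link depth and all patterns of length at least two. It also preserves the monadic, two-variable and guarded classes.

In the hardness proofs, the models built from tilings have constant domains. The arguments that extract a tiling from a model refer to an element only at or after the moment when it is chosen. They therefore apply to expanding domains unchanged. ∎

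## 9 Conclusions

For refutation in FOTL without equality and function symbols, monodicity is needed only in temporal subformulae that have a universal free variable. The calculus of Degtyarev, Fisher and Konev handles the resulting fragment with no new inference rules, and no further quantifier pattern can be admitted.

What is lost is the linear size of the normal form. Each unit of link depth costs exactly one exponential, both in the size of a trace-preserving translation and in the complexity of the monadic and two-variable classes. Completions are in general infinite, so our argument leaves satisfiability over finite domains open.
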